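# A Distinct-Visitor Law for Delay Aware Shared Access with Mobile Secondary Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A primary queue shares a bounded cell with Poisson distributed secondary nodes that move independently. A controller that sees the nodes in the cell decides how they access the channel. We study the least primary average delay $D^*(\varepsilon)$ at which the secondary throughput is within $\varepsilon$ of the throughput frontier. We assume that the frontier is curved at the operating point and that the primary service rate there is sensitive to the node density. Let $\tau(y)$ be the time needed for $y$ distinct secondaries, on average, to visit the cell. For every stationary mobility model and small $\varepsilon$, we prove $D^*(\varepsilon)\ge c\sqrt\varepsilon\,\tau(c/\varepsilon)$, even if all trajectories are known in advance. A protocol that turns the queue size into a price attains this bound, with different constants, under a regularity condition that every moving random walk satisfies. Hence, for random-walk mobility, the Berry–Gallager square-root law holds if and only if the walk is transient. For planar diffusive motion at any speed we prove $D^*(\varepsilon)\sim K_*\varepsilon^{-1/2}\log(1/\varepsilon)$ and give $K_*$ explicitly.

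## 1 Introduction

Shared spectrum access rests on an exchange: a licensed (primary) user accepts some delay, and unlicensed (secondary) nodes gain throughput. Chen, Pappas, Kountouris and Angelakis [1] studied this exchange for one primary queue inside a Poisson point process (PPP) of mobile secondaries. Their access probability depends on the primary queue size, and they tune it to maximize the secondary throughput under a delay constraint.

Their analysis treats the secondary positions as redrawn in every slot. Real nodes stay near the primary for a while and may come back. One might expect this to affect only constants. We show that it can change the order of the optimal tradeoff, and we identify the quantity that sets the order.

The mechanism is simple. If $y$ distinct nodes visit the cell during some period, the density seen by the primary has a relative uncertainty of about $y^{-1/2}$, however many slots the period contains. A throughput loss $\varepsilon$ pays for a correction of order $\sqrt\varepsilon$ to the primary service rate. The queue must therefore absorb the fluctuation until about $1/\varepsilon$ distinct nodes have been seen.

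### 1.1 Related Work

Berry and Gallager [2] showed that coming within $\varepsilon$ of the minimum power on a fading link requires delay of order $\varepsilon^{-1/2}$. Neely [3] treated multiuser downlinks. Similar laws are known for controlled M/M/1 queues [4], [5], where Qu and Varma [6] recently attained the order $\varepsilon^{-1/2}$ without a logarithmic loss. These works concern systems with short memory. We use the Lagrangian prices of [2], [3] and, as in [6], a control that strengthens gradually as the queue nears zero.

Interference correlation in mobile Poisson networks is computed in [8], [9]. The closest model to ours is that of Ramesan and Baccelli [10], who study how an uncontrolled queue among moving interferers depends on their speed. Scaling laws for mobile relaying, such as [11], address a different question, since there the nodes carry the packets. To our knowledge, the optimal controlled tradeoff among moving Poisson nodes has not been determined.

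Three probabilistic ingredients are classical: the $n/\log n$ range of a planar walk [12], the $n\log n$ variance of occupation times in planar Poisson systems [13], and the Ferrari–Spohn diffusion [14], whose drift our asymptotically optimal protocols approximate.

### 1.2 Contribution

The first three results hold under the nondegeneracy condition in Assumption 1.

- We bound the delay of every protocol from below, for every mobility model, by counting distinct visitors (Theorem 1).
- We match this bound, up to its constants, for regular mobility (Theorem 2). This covers all moving random walks and subdiffusive fractional Brownian motion. Every delay exponent from $1/2$ upward occurs.
- For planar diffusive motion we find the exact leading term of the optimal delay over all causal protocols (Theorem 3).
- We show that the delay formula of [1] without congestion control can have the wrong order at any finite speed (Proposition 3).

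## 2 System Model

### 2.1 Network Topology and Mobility

Time is slotted. The cell $\mathcal C$ is a disk of radius $R$ centered at the primary receiver. A secondary uses the primary's band only while it is in $\mathcal C$.

A *path* is a sequence $w=(w_t)_{t\in\mathbb Z}$, where $w_t$ is a point of $\mathcal C$ or the symbol "outside". A *mobility model* is a shift-invariant measure $\nu$ on the paths that visit $\mathcal C$, such that $\nu(w_0\in B)=\lambda_s|B|$ for Borel sets $B\subset\mathcal C$. The secondaries form a PPP $\Phi$ of paths with intensity $\nu$. Their configuration $\omega_t$ in the cell at time $t$ is a PPP of density $\lambda_s$. Its size $|\omega_t|$ has mean $\rho=\lambda_s\pi R^2$.

The high-mobility model of [1] is the case where each path visits the cell once. Another example is a planar PPP whose points follow independent copies of a displacement process $(Z_t)$ with stationary increments and $Z_0=0$. We call this motion *diffusive* if $Z$ is a centered random walk with finite step covariance $\Sigma$ and some $Z_t$ has a bounded density. We then put $v^2=\sqrt{\det\Sigma}$. Sampled Brownian motion and fixed-length steps in independent uniform directions are both diffusive.

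Let $\ell_n(w)$ count the slots $0\le t<n$ with $w_t\in\mathcal C$. Define

$$N(n)=\nu(\ell_n>0),\qquad g(n)=\frac{\rho n}{N(n)},\qquad \tau(y)=\sup\{n\in\mathbb N:N(n)\le y\}.\tag{1}$$

Thus $N(n)$ is the mean number of distinct visitors in $n$ slots, and $g(n)$ is the mean time that a visitor spends in the cell. By shift invariance,

$$N(n+1)-N(n)=\nu(w_0\in\mathcal C,\ w_1,\dots,w_n\notin\mathcal C).\tag{2}$$

So $N$, extended by linear interpolation, is nondecreasing and concave, with $N(0)=0$ and $N(1)=\rho$. It follows that $g$ is nondecreasing and $1\le g(n)\le n$.

A mobility model is *regular* if there is $K\ge1$ such that, for all integers $j,n\ge1$,

$$\int\ell_n^j\,d\nu\le j!\,\rho n\,(Kg(n))^{j-1},\qquad N(n)\ge n^{1/K}/K.\tag{3}$$

The first condition says that a visitor's time in the cell has an exponential tail on the scale of its mean. The high-mobility model is regular.

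**Proposition 1.** *(a) Let $Z$ be any random walk whose step is not almost surely zero, and let $\Gamma(n)=\sum_{0\le t<n}\mathbb P[|Z_t|\le2R]$. Then the model is regular, and*
$$\frac{\rho n}{2\Gamma(n)}\le N(n)\le\frac{18\rho n}{\Gamma(n)}.$$
*(b) Planar fractional Brownian motion with Hurst index $H<1/2$ is regular, and $N(n)\asymp n^{2H}$.*

*Proof.* See Appendix A.

### 2.2 Priority Based Protocol Model

In slot $t$ the controller selects an action, such as an access probability, a power level or a set of active nodes. We identify the action with a pair $(r_t,\mu_t)\in\mathcal A(\omega_t)$. Here $r_t$ is the expected secondary throughput and $\mu_t$ is the primary success probability. The set $\mathcal A(\omega)\subset[0,\infty)\times[0,1]$ is nonempty, compact and measurable in $\omega$, and its largest reward is integrable.

Primary arrivals $A_t$ are i.i.d. Bernoulli($\lambda$). Let $U_t$ be i.i.d. uniform on $[0,1]$, with $A$, $U$ and the node motion mutually independent. The queue starts empty and evolves by

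$$Q_{t+1}=(Q_t-B_t)^++A_t,\qquad B_t=\mathbf 1\{U_t\le\mu_t\}.\tag{4}$$

If the queue is empty, any primary transmission carries a dummy packet.

A protocol is *causal* if its action at time $t$ depends only on node positions up to time $t$, on $(A_s,U_s)_{s<t}$, and on independent randomization. It is *predictive* if it may also use all future positions.

The three cases of the protocol in [1] give the example

$$\mathcal A(\omega)=\{(r_1,0),\,(r_2,\mu_1(\omega)),\,(0,\mu_2)\},\qquad \mu_1(\omega)=\mu_2\prod_{x\in\omega}\Big(1-\frac{q_2}{1+(|x|/d_0)^\alpha}\Big).\tag{5}$$

The actions are secondaries alone, joint access, and primary alone. The constants $r_1\ge r_2>0$ are spatially averaged throughputs. The function $\mu_1$ is the Rayleigh success probability for access probability $q_2>0$ and pathloss exponent $\alpha$. The length $d_0$ is fixed by the powers, the primary link distance and the SINR target.

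## 3 Network Performance Metrics

### 3.1 Secondary Throughput and Primary Delay

We put
$$T_s=\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb Er_t,\qquad \bar Q=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb EQ_t,\qquad \bar D_p=\frac{\bar Q}{\lambda}.$$
The delay in [1] includes a further bounded term, which does not affect our asymptotics.

### 3.2 The Throughput Frontier

For a price $\beta$, let
$$h(\beta,\omega)=\max_{(r,\mu)\in\mathcal A(\omega)}(r+\beta\mu).$$
The *price-$\beta$ action* is the maximizer with the largest $\mu$. Call this value $m(\beta,\omega)$. It is the right derivative of the convex function $h(\cdot,\omega)$, so it is nondecreasing in $\beta$. Let $\bar m(\beta)=\mathbb Em(\beta,\omega_0)$.

**Assumption 1.** There is $\beta^*>0$ with $\bar m(\beta^*)=\lambda$ such that:

1. $\bar m$ has a derivative $\eta\in(0,\infty)$ at $\beta^*$;
2. the function $F=m(\beta^*,\cdot)$ satisfies $\chi:=\operatorname{Cov}(F(\omega_0),|\omega_0|)\ne0$.

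This assumption does not involve the mobility model. The throughput frontier and the optimal delay are

$$T_\infty=\mathbb Eh(\beta^*,\omega_0)-\beta^*\lambda,\qquad D^*(\varepsilon)=\inf\{\bar D_p:\text{ causal protocols with }T_s\ge T_\infty-\varepsilon\}.$$

We call $T_\infty-T_s$ the *loss*. Part 1 says that the frontier, as a function of $\lambda$, has second derivative $-1/\eta$. Since $\chi=\lambda_s\,\partial\mathbb EF/\partial\lambda_s$ with $F$ held fixed, part 2 says that the service rate responds to the density.

**Proposition 2.** *Consider (5). Put $J=\mu_2-\mu_1(\omega_0)$ and $\lambda_0=\mu_2-\mathbb E[J;\,J<\mu_2r_2/r_1]$. For almost every $\lambda_s$, Assumption 1 holds for almost every $\lambda\in(\lambda_0,\mu_2)$.*

*Proof.* See Appendix B.

## 4 Analysis of the Primary Queue and Delay

From now on Assumption 1 is in force, except in Lemmas 2 and 3 and Proposition 3, which do not need it. The letters $c,C,C_p$ denote positive constants that may change from line to line. Fix $\theta_0\in(0,\beta^*)$ such that

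$$\eta/2\le\frac{\bar m(\beta^*+\theta)-\lambda}{\theta}\le2\eta\qquad(0<|\theta|\le\theta_0).\tag{6}$$

Define the service correction, its cost, and the wasted service by
$$u_t=\mu_t-F(\omega_t),\qquad L_t=h(\beta^*,\omega_t)-r_t-\beta^*\mu_t\ge0,\qquad I_t=B_t\mathbf 1\{Q_t=0\}.$$
With the martingale differences $e_t=(A_t-\lambda)-(B_t-\mu_t)$, equation (4) becomes

$$Q_{t+1}-Q_t=\lambda-F(\omega_t)-u_t+I_t+e_t.\tag{7}$$

Since $r_t+(\beta^*+\theta)\mu_t\le h(\beta^*+\theta,\omega_t)$, every real $\theta$ satisfies

$$\theta u_t\le L_t+b(\theta,\omega_t),\qquad b(\theta,\omega)=\int_0^\theta[m(\beta^*+s,\omega)-F(\omega)]\,ds\ge0.\tag{8}$$

Equality holds for the price-$(\beta^*+\theta)$ action.

We write $\bar{\mathbb E}X_t$ for the limit of $T^{-1}\sum_{t<T}\mathbb EX_t$ along a fixed free ultrafilter. This average is linear and lies between the lower and upper limits. In steady state it is the ordinary mean.

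**Lemma 1.** *Consider a predictive protocol with $\bar Q<\infty$. Then $\bar{\mathbb E}[V(Q_{t+n})-V(Q_t)]=0$ for every Lipschitz function $V$ and every $n$, and*
$$\bar{\mathbb E}L_t+\beta^*\bar{\mathbb E}I_t=T_\infty-\bar{\mathbb E}r_t\le T_\infty-T_s.\tag{9}$$
*If the loss is at most $\varepsilon\in(0,\theta_0^2]$, then $\bar{\mathbb E}|u_t|\le(1+2\eta)\sqrt\varepsilon$.*

*Proof.* See Appendix C.

The next lemma finds a fluctuation that persists through a whole window. It needs no Markov or mixing property.

**Lemma 2.** *Let $f$ map configurations to $[0,1]$, with $\chi_f=\operatorname{Cov}(f(\omega_0),|\omega_0|)\ne0$. There is $y_0$, depending only on $\rho$ and $\chi_f$, with the following property. If $y\ge y_0$ and $N(n)\le y$, then for each $t$ there is $\zeta_t\in[-1,1]$, a function of $\Phi$ and an independent auxiliary variable, such that*
$$\mathbb E\big[\zeta_t\,(\mathbb Ef-f(\omega_s))\big]\ge\frac{|\chi_f|}{2\sqrt y}\qquad(t\le s<t+n).$$

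*Proof.* See Appendix D.

Under regular mobility, fluctuations are no larger than this in order.

**Lemma 3.** *Let the mobility be regular and let $f$ map configurations to $[0,1]$. Let $\xi_t$ be either $f(\omega_t)-\mathbb Ef$ or $\mathbf 1\{U_t\le f(\omega_t)\}-\mathbb Ef-(A_t-\lambda)$. Write $\xi[s,t)=\sum_{s\le j<t}\xi_j$. For every $p\ge1$, with constants independent of $f$:*

*(a) $M_n=\max_{0\le s\le t\le n}|\xi[s,t)|$ satisfies $\|M_n\|_p\le C_p\sqrt{ng(n)}$.*

*(b) $\operatorname{Var}\sum_{0\le t<n}f(\omega_t)\le C(\mathbb Ef)^{1/4}ng(n)$.*

*(c) For $z\ge1$ and $0<d\le1$,*
$$\mathbb P\big[\exists\,s<t,\ 0<t\le\lceil z/d\rceil:\ |\xi[s,t)|\ge z+d(t-s)\big]\le C_p\big(d^2N(z/d)\big)^{-p}.$$

*Proof.* See Appendix E.

We now define our protocol. A *profile* is a smooth increasing function $\psi:(0,\infty)\to\mathbb R$ such that, for some $\kappa>0$, $y^2\psi(y)\to-\kappa$ as $y\to0$ and $\psi(y)/y\to\kappa$ as $y\to\infty$. Set $\psi(0)=-\infty$. Given $\delta>0$ and an integer $n$, put $S=\delta n$. The *price protocol* uses the price $\beta^*+\vartheta(Q_t)$ in slot $t$, where

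$$\vartheta(q)=\frac\delta\eta\,\psi(q/S)\quad\text{clipped to }[-\theta_0,\theta_0].\tag{10}$$

It observes only $Q_t$ and $\omega_t$. Write $Y_t=Q_t/S$, $\Psi_t=\eta\vartheta(Q_t)/\delta$ and $\Theta=\max_{0\le t\le n}|\Psi_t|$.

**Lemma 4.** *Let the mobility be regular, and fix a profile and $c_0>0$. Suppose $\delta$ is small and $\delta^2N(n)\ge c_0$. Then the queue under the price protocol converges to a stationary version. For this version and every $p\ge1$,*
$$\mathbb P\Big[\min_{0\le t\le n}Y_t\le y\Big]\le C_py^p\quad(y\ge\sqrt\delta),\qquad \mathbb P\Big[\max_{0\le t\le n}Y_t\ge y\Big]\le C_py^{-p}\quad(y>0),\tag{11}$$
$$\|\Theta\|_p\le C_p,\qquad\Big\|\frac1{n\delta}\sum_{0\le t<n}|u_t|\Big\|_2+\Big\|\frac1{n\delta^2}\sum_{0\le t<n}L_t\Big\|_2\le C.\tag{12}$$
*In particular $\bar Q\le C\delta n$ and the loss is at most $C\delta^2$. The constants do not depend on $\delta$ or $n$.*

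*Proof.* See Appendix F.

## 5 Secondary Throughput Optimization with Primary Delay Constraints

### 5.1 General Case

**Theorem 1.** *Under Assumption 1, let $c_1=\chi^2/(8+4\eta)^2$. There is $\varepsilon_0>0$ such that, for every mobility model and every $\varepsilon\in(0,\varepsilon_0]$, every predictive protocol with loss at most $\varepsilon$ has*
$$\bar D_p\ge\frac{\sqrt\varepsilon}{\lambda}\,\tau\Big(\frac{c_1}\varepsilon\Big).$$

**Theorem 2.** *Under Assumption 1 and regular mobility, there is $C$ such that, for all small $\varepsilon$, a price protocol with profile $\psi(y)=y-y^{-2}$ has loss at most $\varepsilon$ and*
$$\bar D_p\le C\sqrt\varepsilon\,\tau(C/\varepsilon).$$

*Proof.* See Appendix G for both theorems.

**Corollary 1.** *Under Assumption 1, if almost every node in the cell is in it again at a later time, then $\sqrt\varepsilon D^*(\varepsilon)\to\infty$. For random-walk mobility, $D^*(\varepsilon)\asymp\varepsilon^{-1/2}$ if and only if the walk is transient.*

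*Proof.* In the first case (2) gives $N(n)=o(n)$, so $\tau(y)/y\to\infty$ and Theorem 1 applies. This includes static nodes. A moving walk is transient exactly when $\Gamma$ is bounded. Proposition 1 then gives $N(n)\asymp n$ for transient walks and $N(n)=o(n)$ for recurrent ones. ∎

Table 1 lists the resulting orders. The values of $N$ are checked in Appendix A.

**Table 1.** Orders of the optimal delay under Assumption 1, as $\varepsilon\to0$.

| Mobility | $N(n)$ | $D^*(\varepsilon)$ |
|---|---|---|
| High-mobility model, or any transient walk | $n$ | $\varepsilon^{-1/2}$ |
| Planar diffusive motion | $n/\log n$ | $\varepsilon^{-1/2}\log(1/\varepsilon)$ |
| Centered walk of finite positive variance along parallel streets | $\sqrt n$ | $\varepsilon^{-3/2}$ |
| Fractional Brownian motion, $H<1/2$ | $n^{2H}$ | $\varepsilon^{1/2-1/(2H)}$ |
| Static nodes | $1$ | $\infty$ |

**Remark 1.** Regularity cannot simply be dropped from Theorem 2. Suppose a fraction $\pi_0\in(0,1)$ of the nodes is static and the rest are redrawn in each slot. Then $N(n)\asymp n$. If only the static nodes are counted, the proof of Lemma 2 works for every $n$, with $\chi$ replaced by $\pi_0\chi$. Hence $D^*(\varepsilon)=\infty$ for small $\varepsilon$.

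### 5.2 Case with Diffusive Motion

Let $\Phi_t$ denote the positions of all nodes in the plane at time $t$. Put
$$\gamma=\frac{\chi^2}{\pi\lambda_sv^2},\qquad W_n=\sum_{0\le t<n}(\lambda-F(\omega_t)).$$
The next lemma says that the variance of $W_n$ grows faster than $n$, yet present positions predict a vanishing part of it.

**Lemma 5.** *For diffusive motion, in $L^2$,*
$$\frac{\mathbb E[W_n\mid\Phi_0]}{\sqrt{n\log n}}\to0,\qquad\frac{\mathbb E[W_n^2\mid\Phi_0]}{n\log n}\to\gamma.$$

*Proof.* See Appendix H.

**Theorem 3.** *Let Assumption 1 hold and let the motion be diffusive. Let $-a=-2.3381\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$. Then, as $\varepsilon\to0$,*
$$D^*(\varepsilon)\sim K_*\frac{\log(1/\varepsilon)}{\sqrt\varepsilon},\qquad K_*=\sqrt{\frac{2a^3}{27\eta}}\;\frac{\chi^2}{\pi\lambda\lambda_sv^2}.$$
*Price protocols come arbitrarily close to the constant $K_*$.*

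*Proof.* See Appendix I.

**Remark 2.** Equivalently, the best causal throughput under the constraint $\bar D_p\le D_{\max}$ is
$$T_\infty-(4K_*^2+o(1))\frac{\log^2D_{\max}}{D_{\max}^2}.$$
Doubling the step lengths divides $K_*$ by four, but no finite speed removes the logarithm.

### 5.3 Case with no Congestion Control

Lemma 2 also applies to the protocol of [1] with congestion threshold $M=\infty$, which uses no positions. There the primary succeeds with probability $\mu_1(\omega_t)$ whenever it is backlogged. Let $\bar\mu_1=\mathbb E\mu_1(\omega_0)$ and $d=\bar\mu_1-\lambda>0$. The high-mobility analysis gives $\bar Q=\lambda(1-\lambda)/d$.

**Proposition 3.** *Let $\chi_1=-\bar\mu_1\log(\mu_2/\bar\mu_1)$. For every mobility model and all $\lambda$ close enough to $\bar\mu_1$, this protocol has*
$$\bar Q\ge d\,\tau\big(\chi_1^2/(64d^2)\big).$$

*Proof.* See Appendix G.

This bound has order $d^{-1}\log(1/d)$ for diffusive motion and $d^{-3}$ for the street walk of Table 1.

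## 6 Conclusions

At a nondegenerate operating point and under regular mobility, the optimal delay is set by the rate at which the cell meets new nodes. The high-mobility model gives the right order for a random walk only when the walk is transient. For planar diffusion we obtained the exact leading term.

Our model ignores interference from outside the cell, and its frontier is that of a controller that sees the current positions. We have not determined the optimum for controllers without positions, nor a matching upper bound for irregular mobility.

## Appendix A: Proof of Proposition 1

Consider a node in $\mathcal C$ at time $t$. For a random walk, given its past, its expected time in $\mathcal C$ during $[t,t+n)$ is at most $\Gamma(n)$. For fractional Brownian motion, the representation in [15] shows that $Z_{t+s}$, given the past up to $t$, is Gaussian with covariance at least $cs^{2H}$ times the identity. So the same statement holds with $\Gamma(n):=Cn^{1-2H}$.

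Expanding $\ell_n^j$ over ordered times and conditioning successively gives
$$\int\ell_n^j\,d\nu\le j!\,\rho n\,\Gamma(n)^{j-1}.$$
By Cauchy–Schwarz, $(\rho n)^2\le N(n)\int\ell_n^2d\nu$. Hence $N(n)\ge\rho n/(2\Gamma(n))$.

(a) In the $n$ slots starting at its first visit in $[0,n)$, a visitor spends an expected time at least $\Gamma(n)$ in the disk of radius $3R$. The total expected occupation of that disk during $[0,2n)$ is $18\rho n$. So $N(n)\Gamma(n)\le18\rho n$, that is, $\Gamma(n)\le18g(n)$.

If the step is not deterministic, the Kolmogorov–Rogozin inequality [16], applied to a nondegenerate coordinate, gives $\mathbb P[|Z_t|\le2R]\le C/\sqrt t$. If the step is deterministic, $\Gamma$ is bounded. In both cases $N(n)\ge c\sqrt n$, and (3) follows.

(b) By self-similarity, $N(n)\le\lambda_s\pi\,\mathbb E(R+\max_{t<n}|Z_t|)^2\le Cn^{2H}$. Thus $\Gamma(n)\le Cg(n)$ and $N(n)\asymp n^{2H}$. ∎

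For the street walk in Table 1, $N(n)\le C\,\mathbb E(R+\max_{t<n}|Z_t|)\le C\sqrt n$. For diffusive motion, the local limit theorem [17, Theorem 19.1] shows that the density $p_t$ of $Z_t$ satisfies, as $t\to\infty$,

$$\sup_xp_t(x)=O(1/t),\qquad t\,p_t(x)\to\frac1{2\pi v^2}\ \text{ uniformly on bounded sets}.\tag{13}$$

Hence $\Gamma(n)\asymp\log n$ and $N(n)\asymp n/\log n$.

## Appendix B: Proof of Proposition 2

For $\beta>r_1/\mu_2$ the first action is never optimal, and $m(\beta,\omega_0)=\mu_2-J\mathbf 1\{J<z\}$ with $z=r_2/\beta$. Given $|\omega_0|=k\ge1$, the variable $J$ has a density. So $\Lambda(z)=\mu_2-\mathbb E[J;J<z]$ is absolutely continuous. Its values for $0<z<\mu_2r_2/r_1$ cover $(\lambda_0,\mu_2)$.

For fixed $z$, $\Lambda(z)$ is an entire function of $\lambda_s$ that equals $\mu_2$ at $\lambda_s=0$. Unless it is constant, $\chi=\lambda_s\partial\Lambda/\partial\lambda_s$ has isolated zeros. By Fubini's theorem, for almost every $\lambda_s$ the set $\{z:\Lambda(z)<\mu_2,\ \chi=0\}$ is null.

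An absolutely continuous function has a finite derivative almost everywhere. It maps null sets, and the set where its derivative vanishes, to null sets. So almost every $\lambda\in(\lambda_0,\mu_2)$ equals $\Lambda(z)$ for a $z$ with $\Lambda'(z)\in(-\infty,0)$ and $\chi\ne0$. Take $\beta^*=r_2/z$. ∎

## Appendix C: Proof of Lemma 1

We have $\mathbb EQ_T\le T$ and $\mathbb EQ_{T+j}\ge\mathbb EQ_T-j$. Hence $\sum_{t\le2T}\mathbb EQ_t\ge(\mathbb EQ_T)^2/2$, and so $\mathbb EQ_T=O(\sqrt T)$. The first claim follows by telescoping.

Taking $V(q)=q$ gives $\bar{\mathbb E}\mu_t=\lambda+\bar{\mathbb E}I_t$. Averaging the definition of $L_t$ now gives (9).

By (6), $\mathbb Eb(\theta,\omega_0)\le\eta\theta^2$ for $|\theta|\le\theta_0$. By (8), $\theta|u_t|\le L_t+b(\theta,\omega_t)+b(-\theta,\omega_t)$ for $\theta>0$. Average this with $\theta=\sqrt\varepsilon$. ∎

## Appendix D: Proof of Lemma 2

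Let $X$ be the number of nodes that visit the cell during $[t,t+n)$, plus an independent Poisson variable of mean $y-N(n)$. For each $s$ in the window, $X=|\omega_s|+X'$, where $X'$ is Poisson with mean $y-\rho$ and is independent of $\omega_s$. Therefore
$$\mathbb E\big[e^{i(X-y)/\sqrt y}(f(\omega_s)-\mathbb Ef)\big]=\mathbb Ee^{i(X'-y)/\sqrt y}\cdot\mathbb E\big[e^{i|\omega_s|/\sqrt y}(f(\omega_s)-\mathbb Ef)\big].$$

As $y\to\infty$, the first factor tends to $e^{-1/2}>1/2$. The second equals $i\chi_f/\sqrt y+O(1/y)$. Both error bounds depend only on $\rho$. Take imaginary parts and set
$$\zeta_t=-\operatorname{sign}(\chi_f)\sin\frac{X-y}{\sqrt y}.\qquad∎$$

## Appendix E: Proof of Lemma 3

For a bounded function $G$ of $\Phi$, let $D_wG$ be the change caused by adding the path $w$. We use the Poincaré inequality [18] and Wu's inequality [19]:
$$\operatorname{Var}G\le\mathbb E\!\int(D_wG)^2d\nu,\qquad\operatorname{Ent}(e^G)\le\mathbb E\Big[e^G\!\int\big(D_wG\,e^{D_wG}-e^{D_wG}+1\big)d\nu\Big].$$
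Let $G=\sum_{0\le t<n}(f(\omega_t)-\mathbb Ef)$, so that $|D_wG|\le\ell_n(w)$.

(a) Apply Wu's inequality to $\pm sG$ and integrate the resulting bound on $\frac{d}{ds}(s^{-1}\log\mathbb Ee^{\pm sG})$. This gives
$$\log\mathbb Ee^{\pm sG}\le\int(e^{s\ell_n}-1-s\ell_n)\,d\nu.$$
Take $s=1/(2K\sqrt{ng(n)})$, which is at most $1/(2Kg(n))$. By (3), the right side is at most $2\rho Ks^2ng(n)\le\rho$. Hence $\|G\|_p\le C_p\sqrt{ng(n)}$. The second choice of $\xi$ adds a martingale with bounded increments, whose norm is at most $C_p\sqrt n$.

Every subinterval of $[0,n)$ is a disjoint union of dyadic intervals, with at most two of each length. Since $g$ is nondecreasing, for $p>2$ we get
$$\|M_n\|_p\le2\sum_{2^j\le n}(n/2^j)^{1/p}\,C_p\sqrt{2^jg(n)}\le C_p\sqrt{ng(n)}.$$
Smaller $p$ follow from this.

(b) Let $d_t(x)=f(\omega_t\cup\{x\})-f(\omega_t)$. Then $(D_wG)^2\le\ell_n(w)\sum_{t<n}\mathbf 1\{w_t\in\mathcal C\}d_t(w_t)^2$. The Poincaré and Cauchy–Schwarz inequalities give
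$$\operatorname{Var}G\le\Big(\int\ell_n^3\,d\nu\Big)^{1/2}\Big(n\lambda_s\,\mathbb E\int_{\mathcal C}d_0(x)^4dx\Big)^{1/2}.$$
Now $d_0(x)^4\le f(\omega_0\cup\{x\})+f(\omega_0)$. By the Mecke formula [18],
$$\lambda_s\,\mathbb E\int_{\mathcal C} d_0^4\le\mathbb E[(|\omega_0|+\rho)f(\omega_0)]\le C\sqrt{\mathbb Ef}.$$
Finally, $\int\ell_n^3d\nu\le Cng(n)^2$ by (3).

(c) Let $k=\lceil z/d\rceil\le2z/d$. Cut $(-\infty,k)$ into blocks of length $k$, numbered backward from $[0,k)$. Let $M^{(l)}$ be the copy of $M_k$ on block $l$.

An interval $[s,t)$ in the event meets blocks $1,\dots,i$ for some $i$, and its length is at least $(i-2)k$. Hence
$$\sum_{l\le i}M^{(l)}\ge z\max(1,i-1)\ge iz/2.$$
By Jensen's inequality, the average of $(M^{(l)})^{2p}$ over $l\le i$ is at least $(z/2)^{2p}$. By the maximal ergodic inequality, this happens for some $i$ with probability at most $(2/z)^{2p}\mathbb EM_k^{2p}$. Apply (a), using $kg(k)=\rho k^2/N(k)$. ∎

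## Appendix F: Proof of Lemma 4

The one-slot map $q\mapsto(q-B)^++A$ is nondecreasing on the integers, however $B\in\{0,1\}$ depends on $q$. As in Loynes's construction [20], the queues started empty at time $-j$ therefore increase to a stationary limit as $j\to\infty$. This limit depends only on the past. Note that $S\ge\delta N(n)/\rho\ge c_0/(\rho\delta)$.

*Upper tail.* Let $y$ exceed a large constant. Put $z=\lfloor yS/2\rfloor$, $f=m(\beta^*+\vartheta(z),\cdot)$ and $B'_j=\mathbf 1\{U_j\le f(\omega_j)\}$. By (6), $\mathbb Ef\ge\lambda+d$ with $d=c\min(\delta y,1)$. Take $c\le1/4$, so that $z/d\ge n$.

Suppose a queue started empty has $Q_t\ge2z$. Let $s$ be its last earlier visit to $z$. On $[s,t)$ no service is wasted and $B_j\ge B'_j$. So $\sum_{s\le j<t}(A_j-B'_j)\ge z$. For the second choice of $\xi$ in Lemma 3, this implies $-\xi[s,t)\ge z+d(t-s)$.

Two translates of the window in Lemma 3(c) cover $0\le t\le n$. If $\delta y\le1$, then $d^2N(z/d)\ge cy^2$. Otherwise $d^2N(z/d)\ge cN(z)\ge cy^{1/K}$, by (3). This proves the second bound in (11), uniformly in the starting time. In particular the stationary limit is finite.

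*Lower tail.* Let $y\ge\sqrt\delta$ be below a small constant. Then $yS\ge1$ for small $\delta$. Put $z=\lceil yS\rceil$, and now take $f=m(\beta^*+\vartheta(2z),\cdot)$. By (6), $\mathbb Ef\le\lambda-d$ with $d=c\delta y^{-2}$ and $c\le1$.

Suppose $Q_t\le z$. If the queue had stayed below $2z$ at all earlier times, then $\xi[s,t)\ge d(t-s)-z$ for every $s<t$. This has probability zero by Lemma 3(a), since $N$ is unbounded. So there is a last earlier visit $s$ to $2z$. On $[s,t)$ we have $B_j\le B'_j$, which gives $\xi[s,t)\ge z+d(t-s)$.

Since $z/d\ge ny^3$, at most $3y^{-3}$ windows cover $0\le t\le n$. By concavity of $N$,
$$d^2N(z/d)\ge d^2y^3N(n)\ge c/y.$$
Lemma 3(c) gives the bound $C_py^{p-3}$ for every $p$. This proves (11).

*Moments.* We have $|\Psi_t|\le C(1+Y_t+\max(Y_t,\sqrt\delta)^{-2})$. So (11) bounds every moment of $\Theta$.

For $\theta>0$ let $f_\theta=m(\beta^*+\theta,\cdot)-m(\beta^*-\theta,\cdot)$. Then $0\le f_\theta\le1$ and $\mathbb Ef_\theta\le C\theta$. If $|\vartheta(Q_t)|\le\theta$, then $|u_t|\le f_\theta(\omega_t)$, and the equality case of (8) gives $L_t\le\theta f_\theta(\omega_t)$. For $\theta=2^j\delta/\eta$ with $j\ge0$, Lemma 3(a) gives
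$$\Big\|\frac1n\sum_{0\le t<n}f_\theta(\omega_t)\Big\|_4\le C2^j\delta.$$
Split according to the least $j\ge0$ with $\Theta\le2^j$ and use Hölder's inequality. Both $L^2$ norms in (12) are then at most
$$C+C\sum_{j\ge1}4^j\,\mathbb P[\Theta>2^{j-1}]^{1/4}\le C.$$

Finally, by monotone and dominated convergence, $\bar Q$ and $T_s$ equal their stationary values. By (11), $\bar Q\le CS$ and $\mathbb EI_0\le\mathbb P[Q_0=0]=O(\delta^3)$. By (9) and (12), the loss is $O(\delta^2)$. ∎

## Appendix G: Proofs of Theorems 1 and 2 and Proposition 3

*Theorem 1.* We may assume $\bar Q<\infty$. Let $y=c_1/\varepsilon$ and take any $n\ge1$ with $N(n)\le y$. Take $\zeta_t$ from Lemma 2 with $f=F$.

The pair $(A_s,U_s)$ is independent of $(\zeta_t,\mu_s)$, even for a predictive protocol. Hence $\mathbb E[\zeta_te_s]=0$. Sum (7) over the window, multiply by $\zeta_t$ and average:
$$2\bar Q\ge\bar{\mathbb E}[\zeta_t(Q_{t+n}-Q_t)]\ge n\Big(\frac{|\chi|}{2\sqrt y}-\bar{\mathbb E}|u_t|-\bar{\mathbb E}I_t\Big).$$
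The first term in the bracket is $(4+2\eta)\sqrt\varepsilon$. By Lemma 1, the other two total at most $(2+2\eta)\sqrt\varepsilon$ when $\varepsilon\le\theta_0^2$. Thus $\bar Q\ge n\sqrt\varepsilon$. Take the supremum over $n$. No smallness condition on $\varepsilon$ involved $\nu$. ∎

*Theorem 2.* Take $n=\tau(\delta^{-2})$. By (2), $N(n)\ge\delta^{-2}-\rho$, so Lemma 4 applies with $c_0=1/2$. It gives loss at most $C\delta^2$ and $\bar Q\le C\delta n$. Set $\delta^2=\varepsilon/C$. ∎

*Proposition 3.* The Laplace functional of the PPP gives $\bar\mu_1=\mu_2e^{-c\lambda_s}$. Hence $\operatorname{Cov}(\mu_1(\omega_0),|\omega_0|)=\lambda_s\partial\bar\mu_1/\partial\lambda_s=\chi_1$.

Apply Lemma 2 with $f=\mu_1$, $y=\chi_1^2/(64d^2)$ and $N(n)\le y$. Multiply the inequality
$$Q_{t+n}\ge\sum_{t\le s<t+n}\big(A_s-\mathbf 1\{U_s\le\mu_1(\omega_s)\}\big)$$
by $1+\zeta_t\in[0,2]$ and take expectations. This gives $2\,\mathbb EQ_{t+n}\ge n(4d-2d)$. ∎

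## Appendix H: Proof of Lemma 5

*Variance.* For large $t$, the nodes in the cell at both times $0$ and $t$ form a PPP of position pairs with intensity $\lambda_sp_t(x'-x)\,dx\,dx'$. Its mass is $O(1/t)$ by (13). The configurations of nodes present at only the first time, or only the second, are independent of the pairs and of each other. Each differs from the full configuration with probability $O(1/t)$.

Given the pairs, $F(\omega_0)$ and $F(\omega_t)$ are independent. So their covariance is that of their conditional means. Subtract from each conditional mean its value when there is no pair. The resulting variables vanish when there is no pair, and their means are $O(1/t)$. With exactly one pair $(x,x')$ they equal $\partial F(x)+O(1/t)$ and $\partial F(x')+O(1/t)$, where
$$\partial F(x)=\mathbb E[F(\omega_0\cup\{x\})-F(\omega_0)].$$
Two or more pairs occur with probability $O(t^{-2})$. Hence
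$$\operatorname{Cov}(F(\omega_0),F(\omega_t))=\lambda_s\iint_{\mathcal C^2}p_t(x'-x)\,\partial F(x)\,\partial F(x')\,dx\,dx'+O(t^{-2}).$$
The Mecke formula gives $\lambda_s\int_{\mathcal C}\partial F=\chi$. By (13), the covariance is $(\gamma/2+o(1))/t$. Summing yields $\mathbb EW_n^2\sim\gamma n\log n$.

*Conditioning.* Let $\mathbb E_x$ refer to a single walk started at $x$, and let $Z'$ be an independent copy of $Z$. By (13),
$$\lambda_s\int_{\mathbb R^2}(\mathbb E_x\ell_n)^2dx\le\rho\sum_{s,t<n}\mathbb P[|Z_s-Z'_t|\le2R]\le\sum_{s,t<n}\frac C{1+\max(s,t)}\le Cn.$$
Also $\mathbb E_x\ell_n^2\le2\Gamma(n)\,\mathbb E_x\ell_n$.

Adding a point $x$ to $\Phi_0$ changes $\mathbb E[W_n\mid\Phi_0]$ by at most $\mathbb E_x\ell_n$. It changes $\mathbb E[W_n^2\mid\Phi_0]$ by at most
$$2\big(\mathbb E[|W_n|\mid\Phi_0]+\Gamma(n)\big)\,\mathbb E_x\ell_n.$$
By the Poincaré inequality for $\Phi_0$, these two conditional moments have variances $O(n)$ and $O(n^2\log n)$. Both claims follow. ∎

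## Appendix I: Proof of Theorem 3

For small $\delta$, put $n=\lceil\gamma\delta^{-2}\log\delta^{-2}\rceil$, $S=\delta n$ and $Y_t=Q_t/S$. Then

$$S^2\sim\gamma n\log n,\qquad S\sim\gamma\delta^{-1}\log\delta^{-2},\qquad\delta^2N(n)\asymp1.\tag{14}$$

Fix $\Delta\in(0,1)$ and let $k=\lfloor\Delta n\rfloor$. Sums below run over the block $t\le s<t+k$. Define
$$W=\frac1S\sum(\lambda-F(\omega_s)),\qquad\hat u=\frac1{k\delta}\sum u_s,\qquad\hat L=\frac{2\eta}{k\delta^2}\sum L_s.$$
Terms $o(1)$ refer to $\delta\to0$ with $\Delta$ fixed. Constants in $O(\sqrt\Delta)$ and $O(\Delta^{3/2})$ do not depend on $\Delta$.

**Step 1: Averaging at a fixed price.** By (8), the cost of the price-$(\beta^*+\theta)$ action is
$$L(\theta,\omega)=\int_0^\theta[m(\beta^*+\theta,\omega)-m(\beta^*+s,\omega)]\,ds.$$
For fixed real $\sigma$ and $\theta=\sigma\delta/\eta$, we claim that in $L^2$

$$\frac1{k\delta}\sum[m(\beta^*+\theta,\omega_s)-F(\omega_s)]\to\sigma,\quad\ \frac{2\eta}{k\delta^2}\sum b(\theta,\omega_s)\to\sigma^2,\quad\ \frac{2\eta}{k\delta^2}\sum L(\theta,\omega_s)\to\sigma^2.\tag{15}$$

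The case $\sigma=0$ is trivial. Otherwise the means converge by Assumption 1. The functions $|m(\beta^*+\theta,\cdot)-F|$, $b/|\theta|$ and $L/|\theta|$ lie in $[0,1]$ and have mean $O(\delta)$. By Lemma 3(b), their block averages have variance $o(\delta^2)$. This proves (15).

Each sum is monotone in $\sigma$ on each half-line, and the limits are continuous. Passing to a finite grid shows that the supremum of the error over any bounded set of $\sigma$ also tends to zero in $L^2$. So (15) may be used with a bounded random $\sigma$.

**Step 2: A balance equation.** Consider a causal protocol with $\bar Q<\infty$ and loss at most $C\delta^2$. By Lemma 1, $\bar{\mathbb E}|\hat u|\le C$ and $\bar{\mathbb E}I_t\le C\delta^2$. The martingale sum in (7) has $L^2$ norm $O(\sqrt n)=o(S)$. Hence
$$Y_{t+k}=Y_t+W-\Delta\hat u+\mathcal E,\qquad\bar{\mathbb E}|\mathcal E|=o(1).$$

Let $V:\mathbb R\to\mathbb R$ have bounded first three derivatives. Lemma 3(a) gives $\|W\|_3\le C\sqrt\Delta$. By causality, $Y_t$ and $W$ are independent given $\Phi_t$. Taylor's formula, Lemma 5 and (14) therefore give
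$$\bar{\mathbb E}[V(Y_t+W)-V(Y_t)]=\tfrac\Delta2\,\bar{\mathbb E}V''(Y_t)+O(\Delta^{3/2})+o(1).$$

By the mean value theorem, $V(Y_{t+k})-V(Y_t+W)=V'(\tilde Y)(-\Delta\hat u+\mathcal E)$ for an intermediate point $\tilde Y$. Lemma 1 says that $\bar{\mathbb E}[V(Y_{t+k})-V(Y_t)]=0$. Consequently

$$\bar{\mathbb E}\big[\tfrac12V''(Y_t)-V'(\tilde Y)\hat u\big]=O(\sqrt\Delta)+o(1),\qquad\bar{\mathbb E}|\tilde Y-Y_t|=O(\sqrt\Delta)+o(1).\tag{16}$$

These estimates are uniform over such protocols.

**Step 3: The Airy profile.** Let $\varphi(y)$ be the positive multiple of $\mathrm{Ai}(y-a)$ with $\int_0^\infty\varphi^2=1$, and let $\psi_*=-\varphi'/\varphi$. From $\varphi''=(y-a)\varphi$ and $\varphi(0)=0$, differentiation and integration by parts give

$$y+\psi_*'-\psi_*^2=a,\qquad\psi_*'(y)=\frac{\int_y^\infty\varphi^2}{\varphi(y)^2}>0,\qquad\int_0^\infty\varphi'^2=\frac a3,\qquad\int_0^\infty y\varphi^2=\frac{2a}3.\tag{17}$$

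Near zero, $\psi_*(y)\sim-1/y$. At infinity, the standard expansion of $\mathrm{Ai}$ gives $\psi_*(y)\sim\sqrt y$ and $\psi_*'(y)\to0$.

**Step 4: Lower bound.** Fix $\kappa>0$ and let $\phi_0(y)=\psi_*(y+\kappa)$. Choose $y_1$ beyond which $\phi_0\ge0$ and $\phi_0'\le\kappa$. Let $\phi=\phi_0$ on $[0,y_1]$. Beyond $y_1$, let $\phi'$ be $\phi_0'$ times a smooth compactly supported cutoff with values in $[0,1]$. There $0\le\phi\le\phi_0$ and $\phi'\ge0$. By (17),
$$y+\phi'(y)-\phi(y)^2\ge a-2\kappa\qquad(y\ge0).$$
Extend $\phi$ to $\mathbb R$ so that $\phi,\phi',\phi''$ are bounded.

Take a causal protocol with loss at most $\varepsilon$ and $\bar Q<\infty$. Set $\delta^2=6\eta\varepsilon/a$, so that $\bar{\mathbb E}\hat L\le a/3$. Sum (8) over the block with $\theta=\delta\phi(\tilde Y)/\eta$. By Step 1,
$$2\phi(\tilde Y)\hat u\le\hat L+\phi(\tilde Y)^2+\mathcal E',\qquad\bar{\mathbb E}|\mathcal E'|=o(1).$$
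Insert this into (16) with $V'=2\phi$. Since $\phi^2$ is Lipschitz,
$$\frac a3+\frac{\bar Q}S\ge\bar{\mathbb E}[Y_t+\phi'(Y_t)-\phi(Y_t)^2]-O(\sqrt\Delta)-o(1)\ge a-2\kappa-O(\sqrt\Delta)-o(1).$$
Let $\varepsilon\to0$, then $\Delta\to0$, then $\kappa\to0$. By (14),
$$\lambda D^*(\varepsilon)\ge\Big(\frac{2a}3-o(1)\Big)\gamma\sqrt{\frac a{6\eta\varepsilon}}\,\log\frac1\varepsilon.$$
This is the required lower bound.

**Step 5: The stationary law of a price protocol.** Fix a profile $\psi$ and consider the stationary price protocol with parameters $\delta,n$. Take $t=0$ and let $\Omega=\max_{0\le s<k}|\Psi_s-\Psi_0|$.

Since $\Theta$ is tight, (15) and monotonicity give $S^{-1}\sum|u_s|\le2\Delta\Theta+o_{\mathbb P}(1)$. Combine this with (7), Lemma 3(a), Doob's inequality and $\mathbb EI_0=O(\delta^3)$. It follows that $\max_{s\le k}|Y_s-Y_0|\to0$ in probability when first $\delta\to0$ and then $\Delta\to0$.

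By (11), $Y_0$ is asymptotically tight in $(0,\infty)$. On compact subsets of $(0,\infty)$, $\psi$ is uniformly continuous and the clipping in (10) is eventually inactive. As $\Omega\le2\Theta$, (12) gives

$$\lim_{\Delta\to0}\limsup_{\delta\to0}\mathbb E\Omega^2=0.\tag{18}$$

All scaled prices in the block lie between $\Psi_0-\Omega$ and $\Psi_0+\Omega$. Monotonicity and (15) therefore give

$$|\hat u-\Psi_0|\le\Omega+o_{\mathbb P}(1),\qquad\hat L\le(|\Psi_0|+2\Omega)^2+o_{\mathbb P}(1).\tag{19}$$

For fixed $\Delta$, the variables $\hat u$, $\hat L$ and $\Psi_0$ are bounded in $L^2$ by (12). So the errors in (19) may be taken to vanish in $L^1$.

Let $V'$ be smooth with compact support in $(0,\infty)$. Then
$$\mathbb E|V'(\tilde Y)\hat u-V'(Y_0)\Psi_0|\le C\,\mathbb E|\hat u-\Psi_0|+C\|\Psi_0\|_2\big(\mathbb E|\tilde Y-Y_0|\big)^{1/2}.$$
By (16), (18) and (19), it follows that
$$\mathbb E\big[\tfrac12V''(Y_0)-V'(Y_0)\psi(Y_0)\big]\to0\qquad(\delta\to0),$$
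because this expression does not depend on $\Delta$.

So every weak limit $\varpi$ of the law of $Y_0$ satisfies $\varpi'+2\psi\varpi=0$ as a distribution on $(0,\infty)$. It is therefore the probability density proportional to $\exp(-2\int\psi)$. By (9), (11), (12), (18) and (19),

$$\frac{\bar Q}S\to\int y\,d\varpi,\qquad\limsup_{\delta\to0}\frac{2\eta}{\delta^2}(T_\infty-T_s)\le\int\psi^2d\varpi.\tag{20}$$

**Step 6: Upper bound.** By Step 3, $\psi_\kappa=\psi_*+\kappa(y-y^{-2})$ is a profile. Its density $\varpi_\kappa$ is proportional to $\varphi^2e^{-\kappa(y^2+2/y)}$. Since $\varphi(y)\le Cy$,
$$\kappa^2\int(y-y^{-2})^2d\varpi_\kappa\le C\kappa^2+C\kappa^2\int_0^\infty y^{-2}e^{-2\kappa/y}dy=O(\kappa).$$
Dominated convergence and (17) now give $\int\psi_\kappa^2d\varpi_\kappa\to a/3$ and $\int y\,d\varpi_\kappa\to2a/3$ as $\kappa\to0$.

Choose $\delta^2=2\eta\varepsilon/(\kappa+\int\psi_\kappa^2d\varpi_\kappa)$. By (20), the loss is at most $\varepsilon$ for small $\varepsilon$. Let $\varepsilon\to0$ and then $\kappa\to0$. By (14) and (20), the resulting delay matches the bound of Step 4. ∎
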